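\documentclass[onecolumn,journal,draftclsnofoot,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{Hop-by-Hop Relay Selection Is Near-Optimal End to End in Periodic Sleep-Wake Networks with Known Links and Metric Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the forwarding of an alarm packet through a wireless sensor network whose nodes wake up periodically and asynchronously. The aim is to minimize the expected end-to-end delay under a budget on the expected route cost. The standard approach solves a one-hop relay selection problem at each node, as though the wake-up instants were drawn afresh at every hop. In fact the phases are fixed, so a policy can use at one hop what it learned at earlier hops. We study the problem without the independence approximation. We assume a common period, independent uniform phases, instantaneous transmissions, a known directed graph of links, and link costs that obey the triangle inequality, as the hop count does. For every such network and every feasible budget, we prove that the delay of the hop-by-hop threshold policy is at most $10/3$ times the optimum over all history-dependent policies. The ratio is also at most $1+\beta+O(\beta^2)$, where $\beta\le 1/2$ is the largest saving in cost-to-go that one hop can achieve, measured in periods. The coefficient of $\beta$ is sharp. In contrast, the rule obtained by approximating the wake-ups as Poisson has an unbounded ratio, and computing the exact optimum is NP-hard. If the triangle inequality is relaxed by any factor $1+\varepsilon$, or if a single node is uncertain about its number of relays, then the optimum on $n$ nodes is NP-hard to approximate within $n^{1/7}$.
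\end{abstract}

\section{Introduction}
We are concerned with wireless sensor networks that must carry an occasional alarm to a sink while their nodes sleep most of the time. Each node wakes up once per period, and the nodes are not synchronized. A node that holds the packet therefore sees its neighbors become available one at a time. It can use the first one, or it can wait for one that is better placed.

Naveen and Kumar \cite{NK} state the network objective as minimizing the average end-to-end delay under a constraint such as the average hop count. They then study a one-hop problem in which the relays wake up at independent uniform instants, and they apply its solution at every hop as a heuristic. Their end-to-end benchmark is the algorithm LOCAL-OPT of Kim, Lin and Shroff \cite{KLS}, which links one-hop problems of this kind through a shortest path recursion.

Both constructions treat the wake-up instants at each hop as fresh. For periodic nodes this is exact only if the packet's history is independent of the phases of the relays now in view. That fails as soon as two holders share a neighbor, and the dependence can work in either direction. A relay that has been silent for most of a period is about to wake up, and a policy with memory can use this. But a relay that was silent during some interval will be silent again one period later, and a policy without memory may wait for it in vain. The exact problem is a partially observable decision problem whose state records what has been learned about every phase in the network.

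We ask whether solving one-hop problems nearly solves this end-to-end problem. We show that it does, on every topology, when the links are known and their costs obey the triangle inequality. We also show that the problem becomes hard even to approximate when either condition is slightly weakened.

\subsection{Related Work}
\noindent\emph{\textbf{Relay selection problems:}}
The one-hop problem is treated in \cite{NK10} for a known number of relays, in \cite{NK} for an unknown number, and in \cite{NKprobe} with channel probing. These papers evaluate end-to-end performance by simulation. Their thresholds depend only on local geographical information. Ours, like those of LOCAL-OPT, require a configuration phase.

\noindent\emph{\textbf{Anycast routing problems:}}
For Poisson wake-ups the hops are independent, and a priority rule is optimal \cite{KLSS}. With perfect links, the same recursion gives the routing metric EDC of Ghadimi et al.\ \cite{ORW}. Least-cost anypath routing \cite{DGV} is a general framework for such recursions. The policy that we analyze is a continuous-time form of LOCAL-OPT \cite{KLS} with link costs, so the policy itself is not new. The optimality results in these works concern models in which the hops decouple. To our knowledge, no guarantee on arbitrary topologies was known against policies that exploit fixed periodic phases.

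\noindent\emph{\textbf{Related decision problems:}}
Designing the wake-up schedule is NP-hard \cite{Lu}; here the schedule is random and only the forwarding is chosen. Routing over uncertain links is the Canadian traveller problem, which is hard to solve exactly \cite{PY}. The running minimum in our lower bound is modeled on the prevailing charge in Weber's proof of the Gittins index theorem \cite{Weber}; see also \cite{DTW}.

\subsection{Our Contributions}
All results concern the model of Section~\ref{model}.
\begin{itemize}
\item With known links and the triangle inequality, the hop-by-hop policy is within the factor $\min\{10/3,\,1+\beta+O(\beta^2)\}$ of the optimal delay, at the same budget (Theorem~\ref{main}). The bound does not depend on the size or the shape of the network.
\item The proof has two parts. Section~\ref{lower} limits what any policy can gain from memory. Section~\ref{upper} limits what the hop-by-hop policy can lose through its lack of memory.
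\item The worst ratio is $1+\beta+o(\beta)$ as $\beta\to0$. The rule derived from a Poisson approximation has no bounded ratio (Theorems~\ref{sharp} and~\ref{poisson}).
\item The exact optimum is NP-hard to compute. It is NP-hard to approximate within $n^{1/7}$ under a relaxed triangle inequality, or with one uncertain link (Theorem~\ref{hard}).
\end{itemize}
The construction of the thresholds and the hardness reductions are given in the appendices.

\section{System Model}\label{model}
The network is a known directed graph on $n$ nodes, with a source $o$ and a nonempty set of sinks. Every node has a path to a sink. The set of out-neighbors, or \emph{relays}, of node $i$ is $\mathcal N_i$. Link $(i,j)$ has a cost $c_{ij}\ge0$. The costs are \emph{metric} in the sense of the triangle inequality
\begin{equation}\label{tri}
c_{ij}\le\text{the total cost of any path from $i$ to $j$}.
\end{equation}
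Symmetry is not required. Examples are $c_{ij}=0$, the hop count $c_{ij}=1$, Euclidean length, and a nonnegative sender cost plus a nonnegative receiver cost.

We take the common period as the unit of time. Node $j$ wakes up at the instants $U_j+\mathbb Z$, where the phases $U_j$ are independent and uniform on $[0,1)$. Sinks sleep like the other nodes; an always-on base station can be represented by taking its neighbors as the sinks. The source receives the packet at time $0$. While node $i$ holds the packet, the nodes of $\mathcal N_i$ are \emph{watched}. A wake-up of a watched node is a \emph{sighting}, and it reveals the node's identity. Transmissions take no time.

A \emph{policy} $\pi$ may use all sightings by all holders so far, as well as independent randomization. The holder may forward the packet at any time to any of its relays that has been sighted, now or earlier. This includes the option, used in \cite{NK}, of keeping a relay awake. The policies that we construct forward only at wake-up instants, so our results also hold without this option.

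Let $D_\pi$ be the time at which a sink receives the packet, and let $C_\pi$ be the total cost of the links used. We consider policies that deliver after finitely many hops. For a budget $\gamma$, the problem is
\begin{equation}\label{problem}
\min_\pi\ \E[D_\pi]\qquad\text{subject to}\qquad \E[C_\pi]\le\gamma .
\end{equation}
The budget is \emph{feasible} if it is at least the cost of a cheapest path from $o$ to a sink.

\section{The Hop-by-Hop Policy}\label{policy}
\subsection{Threshold Functions}
Fix a multiplier $\eta\ge0$. Set $V_i=0$ at the sinks. At every other node set $V_i=\phi_i(0)$, where $v_{ij}=\eta c_{ij}+V_j$ and the continuous function $\phi_i$ on $[0,1]$ solves
\begin{equation}\label{ode}
-\phi_i'(\tau)+\frac1{1-\tau}\sum_{j\in\mathcal N_i}\big(\phi_i(\tau)-v_{ij}\big)^+=1,
\qquad \phi_i(1)=\min_{j\in\mathcal N_i}v_{ij}.
\end{equation}
This is the Bellman equation of the one-hop problem in which the relays wake up at independent uniform instants and choosing $j$ costs $v_{ij}$.

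\begin{definition}
Under the \emph{hop-by-hop policy} $\pi_\eta$, a node $i$ that has held the packet for time $\tau$ forwards it to a waking relay $j$ iff $v_{ij}<\phi_i(\tau)$. We write
\[
\beta=\max_{(i,j)}\ (V_i-v_{ij})^+ ,
\]
where the maximum is over all links.\hfill$\blacksquare$
\end{definition}

\begin{lemma}\label{basic}
The following hold.
\begin{enumerate}
\item The system (\ref{ode}) has a solution, which can be built one node at a time in nondecreasing order of $V_i$.
\item Each $\phi_i$ is strictly decreasing. For every set $B$ of $K$ relays of $i$,
\begin{equation}\label{poly}
\frac1{1-\tau}\sum_{j\in B}\big(\phi_i(\tau)-v_{ij}\big)\le\frac K{K+1},\qquad 0\le\tau<1 .
\end{equation}
\item For each feasible $\gamma$ there is an $\eta\ge0$ with $\E[C_{\pi_\eta}]\le\gamma$ and $\eta\,\E[C_{\pi_\eta}]=\eta\gamma$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{appA}.
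\end{IEEEproof}

\emph{Discussion of Lemma~\ref{basic}:} A relay with the smallest $v_{ij}$ is always acceptable, so every hop of $\pi_\eta$ lasts less than a period. Also $V$ strictly decreases along the route, so the packet is delivered. Taking $K=1$ in (\ref{poly}) gives $\beta\le1/2$. More generally, if each non-sink node has $d$ relays whose values $v_{ij}$ are within $\varepsilon$ of the smallest, then $\beta\le\varepsilon+1/(d+1)$. Thus $\beta$ is small when every node has many good relays.\hfill$\blacksquare$

\subsection{The End-to-End Guarantee}
Put $\kappa=\min\{11/9,\ 9000\beta^2\}$.

\begin{theorem}[End-to-end guarantee]\label{main}
Consider any network as in Section~\ref{model} and any feasible budget $\gamma$. Choose $\eta$ as in Lemma~\ref{basic}.3. Then $\pi_\eta$ meets the budget, and for every policy $\pi$ that meets the budget,
\[
\E[D_{\pi_\eta}]\le(1+\beta)(1+\kappa)\,\E[D_\pi]\le\tfrac{10}{3}\,\E[D_\pi].
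\]
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{ach} below gives $\E[D_{\pi_\eta}]\le(1+\kappa)(V_o-\eta\gamma)$. Theorem~\ref{conv} gives $V_o-\eta\gamma\le(1+\beta)\E[D_\pi]$. Finally, $\frac32\cdot\frac{20}9=\frac{10}3$.
\end{IEEEproof}

Both parts of the proof use the following quantity. Let $i(t)$ be the holder at time $t$, and let $C(t)$ be the link cost paid so far. The \emph{offer} of a watched node $j$ is
\[
L_j(t)=\eta C(t)+\eta c_{i(t)j}+V_j .
\]
By (\ref{tri}), under any policy,
\begin{equation}\label{mono}
L_j(t)\text{ is nondecreasing over the times at which $j$ is watched.}
\end{equation}
This is our only use of the triangle inequality.

\section{A Lower Bound for All Policies}\label{lower}
The next bound needs less than periodicity. It therefore also covers competitors that change the sleep pattern without increasing the wake-up rate.

\begin{theorem}[Lower bound]\label{conv}
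Assume (\ref{tri}). Suppose that the wake-up processes of the nodes are independent, and that the expected number of wake-ups of each node in any Borel set of times is at most the measure of that set. Then every policy satisfies
\[
V_o\le\eta\,\E[C_\pi]+(1+\beta)\,\E[D_\pi].
\]
\end{theorem}
\begin{IEEEproof}
Let $M(t)$ be the minimum of $V_o$ and of all offers made at sightings up to time $t$. The packet moves only to sighted nodes, so (\ref{mono}) gives
\begin{equation}\label{Mbound}
M(t)\le\eta C(t)+V_{i(t)} .
\end{equation}
By (\ref{mono}) again, only the first sighting of a node can lower $M$. Let $\delta_j$ be the decrease of $M$ at the first sighting of $j$, with $\delta_j=0$ if there is none. At delivery, (\ref{Mbound}) yields
\begin{equation}\label{drops}
V_o-\eta C_\pi\le\sum_j\delta_j .
\end{equation}
Let $y_j(t)=(M(t)-L_j(t))^+$ if $t<D_\pi$ and $j$ is watched but not yet sighted. Otherwise let $y_j(t)=0$. By (\ref{Mbound}), and by (\ref{poly}) at $\tau=0$,
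\begin{equation}\label{ys}
y_j(t)\le\beta,\qquad\sum_jy_j(t)\le1 .
\end{equation}
Let $X_j$ be the total time for which $j$ is watched before its first sighting, with $X_j=\infty$ if there is none and $\infty\cdot0=0$. We claim that
\begin{equation}\label{onenode}
\E[\delta_j]\le\E\int_0^\infty y_j(t)\,dt+\E[X_j\delta_j].
\end{equation}

Condition on the randomization and on the wake-ups of all nodes except $j$. Consider the run in which $j$ never wakes up. The actual run agrees with it until $j$ is sighted. In this run, write $y(s)$ for the value of $y_j$ when $j$ has been watched for a total time $s$, and put $y=0$ beyond the total watching time. The function $y$ is nonincreasing by (\ref{mono}). In the actual run, $\delta_j=y(X_j)$ on $\{X_j<\infty\}$ and $\int y_j\,dt=\int_0^{X_j}y(s)\,ds$. By hypothesis, $X_j$ has a density of at most $1$ on $[0,\infty)$.

Both sides of (\ref{onenode}) are linear in $y$, so it suffices to take $y=\mathbf 1_{[0,b]}$. Let $P=\PP(X_j\le b)$. The density bound gives $b\ge P$ and $\E[X_j;X_j\le b]\ge P^2/2$. The right side of (\ref{onenode}) is therefore
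\[
b(1-P)+2\,\E[X_j;X_j\le b]\ \ge\ P(1-P)+P^2=P ,
\]
and $P$ is the left side. This proves the claim.

Now fix $t<D_\pi$, and consider the nodes that are watched and not yet sighted at $t$. Their later decreases $\delta_j$ are the lengths of disjoint intervals of values of $M$. By (\ref{mono}) and (\ref{ys}), these intervals lie in $[M(t)-\beta,M(t)]$, so their lengths sum to at most $\beta$. Integrating over $t$ gives $\sum_jX_j\delta_j\le\beta D_\pi$. Sum (\ref{onenode}) over $j$ and use (\ref{drops}) and (\ref{ys}).
\end{IEEEproof}

\section{Delay of the Hop-by-Hop Policy}\label{upper}
In this section the wake-ups are periodic, the policy is $\pi_\eta$, and $D=D_{\pi_\eta}$. The difficulty is that the holder may wait for a relay at a phase that an earlier holder has already ruled out. This can happen only if the packet has made little progress for a whole period. We show that such slow periods require unusually bad luck.

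\subsection{Levels and Exposure}
Let $\tau(t)$ be the time for which the current holder has had the packet. For $t<D$ define the \emph{level}
\[
m(t)=\eta C(t)+\phi_{i(t)}(\tau(t)),
\]
and let $m(D)=\eta C_{\pi_\eta}$. The level starts at $V_o$. Between hops it decreases at the rate $a(t)=-\phi_{i(t)}'(\tau(t))$. A sighted relay $j$ is accepted iff $w_j(t):=m(t)-L_j(t)$ is positive, and the level then jumps down to $L_j(t)$. Note that $w_j(t)\le\beta$.

\begin{definition}
For a real number $x$, node $j$ is \emph{$x$-exposed} at time $t<D$ if it is watched and $L_j(t)<x<m(t)$. Let
\[
e_x(t)=\frac{\#\{j:\ j\text{ is $x$-exposed at }t\}}{1-\tau(t)} .
\]
Let $s_j^x$ be the measure of the set of times at which $j$ is $x$-exposed, after reduction modulo $1$. Let $\chi_x=1$ if $m(t)=x$ for some $t<D$, and $\chi_x=0$ otherwise. Put
\[
\Lambda_x=-\sum_j\log(1-s_j^x),\qquad H_x=\Lambda_x+\chi_x .
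\]
\hfill$\blacksquare$
\end{definition}
In this notation, (\ref{ode}) reads
\begin{equation}\label{unit}
a(t)+\int e_x(t)\,dx=1,\qquad t<D .
\end{equation}

\begin{lemma}[Moments]\label{moments}
For every integer $p\ge1$,
\[
\E\int H_x^p\,dx\le p!\,\big(V_o-\eta\,\E[C_{\pi_\eta}]\big).
\]
\end{lemma}
\begin{IEEEproof}
The phase vectors that are consistent with a given history form a product set. Given the history, the phases of the unsighted nodes are therefore independent, each uniform on the phases at which that node has not been watched. Hence the first sighting of $j$ has the compensator $-\log(1-s_j(t))$, stopped at that sighting, where $s_j(t)$ is the measure of the phases at which $j$ has been watched.

Fix $x$. By (\ref{mono}), and since $m$ decreases, the times at which $j$ is $x$-exposed form an initial segment of the times at which it is watched. A sighting of an $x$-exposed node makes the level jump over $x$, so it occurs at most once. Thus $\Lambda_x$ is the final value of the compensator of this event.

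If $\chi_x=1$, extend the run by starting an independent exponential clock $\xi$ of rate $1$, and count its ring as the event. We obtain a counting process with at most one jump. Its compensator $A_t$ is continuous, with final value $Z=\Lambda_x+\chi_x\xi$. For almost every $x$,
\[
\E[Z]=\PP\big(m(D)<x<V_o\big).
\]
At any time, the conditional mean of the remaining increase $Z-A_t$ is at most $1$. We use the argument of the classical energy inequality \cite{DM}. From
\[
(Z-A_t)^p=p\int_t^\infty(Z-A_s)^{p-1}\,dA_s ,
\]
induction shows that the conditional $p$th moment of $Z-A_t$ is at most $p!$. The same identity at $t=0$ then gives $\E[Z^p]\le p!\,\E[Z]$. Averaging over $\xi$, Jensen's inequality gives $\E[H_x^p]\le\E[Z^p]$. Integrate over $x$.
\end{IEEEproof}

\begin{lemma}[One period]\label{period}
If $J\subseteq[0,D)$ is an interval of length at most $1$, then $\int_Je_x(t)\,dt\le\Lambda_x$.
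\end{lemma}
\begin{IEEEproof}
Let $I_j$ be the contribution of node $j$ to the integral. Within each hop, $j$ is $x$-exposed during an initial segment of the hop. Suppose that, in the hop in progress at the start of $J$, it is exposed for a time $\tau_0$ before $J$ and for a time $g$ within $J$. Let $\ell_1,\ell_2,\ldots$ be its exposure times within $J$ in the later hops, and put $\mu=\max\{\tau_0,\sum_k\ell_k\}$.

A single hop and the interval $J$ each last at most one period, so $s_j^x\ge g+\mu$. Therefore
\[
e^{-I_j}=\Big(1-\frac g{1-\tau_0}\Big)\prod_k(1-\ell_k)\ge\Big(1-\frac g{1-\mu}\Big)(1-\mu)\ge1-s_j^x .
\]
Take logarithms and sum over $j$.
\end{IEEEproof}

\subsection{Slow Periods}
For $t+1<D$, let $\Delta(t)=m(t)-m(t+1)$. For $0<y\le1/2$ define
\[
\omega(y)=\frac12+\frac1{\sqrt{8y}},\qquad\Omega(y)=\int_0^y\omega=\frac y2+\sqrt{\frac y2}.
\]

\begin{lemma}[Slow period]\label{slow}
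If $t_0+1<D$ and $\Delta(t_0)\le1/2$, then, with $b=m(t_0+1)$,
\[
\int_0^{\Delta(t_0)}\omega(y)\,H_{b+y}\,dy\ge1 .
\]
\end{lemma}
\begin{IEEEproof}
We first check that, for all integers $K\ge0$ and $0<y\le1/2$,
\begin{equation}\label{weight}
K\,\Omega(y)+\frac{\omega(y)}{K+1}\ge1 .
\end{equation}
Put $r=\sqrt{y/2}\le1/2$, so that $\Omega=r+r^2$ and $\omega=\frac12+\frac1{4r}\ge1$. If $\Omega\ge1/2$, the left side is at least $K/2+1/(K+1)\ge1$. If $\Omega<1/2$, then $1/\Omega=1/r-1/(1+r)\le1/r-\Omega$, and so
\[
(K+1)(1-K\Omega)\le\frac{(1+\Omega)^2}{4\Omega}=\frac12+\frac14\Big(\frac1\Omega+\Omega\Big)\le\omega .
\]
This proves (\ref{weight}).

Fix $t\in[t_0,t_0+1)$ and put $u=m(t)-b>0$. Let $K$ be the number of watched nodes with $w_j(t)\ge u$. Each of them is $x$-exposed for all $x\in(b,m(t))$. By (\ref{poly}) and (\ref{unit}), the other relays satisfy
\[
a(t)+\sum_{j:\,0<w_j(t)<u}\frac{w_j(t)}{1-\tau(t)}\ge\frac1{K+1}.
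\]
Since $\omega$ is decreasing, it follows that
\[
a(t)\,\omega(u)+\int_0^u\omega(y)\,e_{b+y}(t)\,dy\ \ge\ K\,\Omega(u)+\frac{\omega(u)}{K+1}\ \ge\ 1 .
\]
Integrate over $t\in[t_0,t_0+1)$. By a change of variables, the first term gives $\int_0^{\Delta(t_0)}\omega(y)\chi_{b+y}\,dy$. By Lemma~\ref{period}, the second gives at most $\int_0^{\Delta(t_0)}\omega(y)\Lambda_{b+y}\,dy$.
\end{IEEEproof}

\emph{Discussion of Lemma~\ref{slow}:} By (\ref{poly}), the policy never relies on $K$ relays for more than a fraction $K/(K+1)$ of its expected progress. It cannot, therefore, drift along while counting only on a few very good relays. A slow period forces $H_x$ to be large on the levels that it crosses, and Lemma~\ref{moments} says that large values are rare.\hfill$\blacksquare$

\begin{theorem}[Upper bound]\label{ach}
In every network as in Section~\ref{model}, and for every $\eta\ge0$,
\[
\E[D_{\pi_\eta}]\le(1+\kappa)\big(V_o-\eta\,\E[C_{\pi_\eta}]\big).
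\]
\end{theorem}
\begin{IEEEproof}
Integrating (\ref{unit}) gives $D=\int\chi_x\,dx+\iint e_x(t)\,dx\,dt$. Call the pair $(t,x)$ \emph{early} if $t+1<D$ and $x<m(t+1)$. For fixed $x$, the times with $e_x(t)>0$ that are not early lie in an interval of length $1$. By Lemma~\ref{period}, they contribute at most $\Lambda_x$.

For fixed $t$, the early pairs contribute $\sum_j(w_j(t)-\Delta(t))^+/(1-\tau(t))$. This vanishes if $\Delta(t)\ge\beta$. If it has $K$ positive terms, then by (\ref{poly}) it is at most
\[
\frac K{K+1}-K\Delta(t)=1+\Delta(t)-\frac1{K+1}-(K+1)\Delta(t)\le\big(1-\sqrt{\Delta(t)}\big)^2 .
\]
With $S=\{t\ge0:\ t+1<D,\ \Delta(t)<\beta\}$, we obtain
\begin{equation}\label{path}
D\le\int H_x\,dx+\int_S\big(1-\sqrt{\Delta(t)}\big)^2dt .
\end{equation}

Let $t\in S$. Lemma~\ref{slow} and H\"older's inequality give
\begin{equation}\label{holder}
1\le\Big(\int_0^{\Delta(t)}\omega^{p/(p-1)}dy\Big)^{p-1}\int_{m(t+1)}^{m(t)}H_x^p\,dx .
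\end{equation}
Take $p=3$ and put $d=\sqrt{\Delta(t)}$. Substitute $y=z^2/2$ and use $(1+z)^{3/2}\le1+2z$ on $[0,1]$. Then
\[
\int_0^{d^2}\omega^{3/2}dy\le2^{-3/2}\int_0^{\sqrt2d}\frac{1+2z}{\sqrt z}\,dz\le\Big(\frac d{\sqrt2}\Big)^{1/2}(1+d).
\]
The maximum of $d(1-d^2)^2/\sqrt2$ on $[0,1]$ is $16/(25\sqrt{10})$. Hence (\ref{holder}) gives
\[
(1-d)^2\le\frac{16}{25\sqrt{10}}\int_{m(t+1)}^{m(t)}H_x^3\,dx .
\]
Each $x$ belongs to $(m(t+1),m(t))$ for a set of times of measure at most $1$. Thus (\ref{path}) becomes
\[
D\le\int H_x\,dx+\frac{16}{25\sqrt{10}}\int H_x^3\,dx .
\]
Lemma~\ref{moments} now proves the bound with $96/(25\sqrt{10})<11/9$ in place of $\kappa$.

Next take $p=6$. Since $\omega(y)\le(2y)^{-1/2}$, the first factor in (\ref{holder}) is at most $(5/4)^5(2\beta)^2$. The same argument proves the bound with $6!\,(5/4)^5(2\beta)^2\le9000\beta^2$ in place of $\kappa$.
\end{IEEEproof}

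\section{Limits of the Guarantee}
Our examples use \emph{conveyors}. A conveyor is a sequence of layers of $M$ nodes each, in which every node is linked to all nodes of the next layer. If the packet always moves to the first of these nodes to wake up, the waits are independent. Each is the minimum of $M$ uniform variables, with mean $1/(M+1)$ and variance at most $1/(M+1)^2$. As $M\to\infty$, the packet therefore crosses $tM$ layers in time $t+o(1)$, in probability and uniformly for bounded $t$.

\subsection{Sharpness}
\begin{theorem}\label{sharp}
Let $k\ge1$, $b=1/(k+1)$ and $\theta=k^{-1}\log(k+1)$. There are networks with zero link costs and $\beta=b$ on which the ratio of $\E[D_{\pi_\eta}]$ to the optimal delay exceeds any given number smaller than
\[
\frac1{1-(1-\theta)^{k+1}} .
\]
This quantity is greater than $1.10$ for $k=1$, and it is $1+b+o(b)$ as $k\to\infty$.
\end{theorem}
\begin{IEEEproof}
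Take a conveyor of $\lceil\theta M\rceil$ layers, followed by a layer of $M$ sinks. Link every conveyor node also to $k$ special sinks. Let $V^{(\ell)}$ be the value $\ell$ layers from the end. It is nondecreasing in $\ell$, by the comparison property in Appendix~\ref{appA}, and it is at most $b$ by (\ref{poly}).

Put $w=V^{(\ell-1)}$ and $N=M+k$. The solution of (\ref{ode}) equals $b(1-\tau)$ for $\tau\ge1-w/b$. For smaller $\tau$ all $N$ terms are positive, and solving the linear equation gives
\[
V^{(\ell)}=\frac{Mw}N+\frac1{N+1}-\frac{Mw}{N(N+1)}\Big(\frac wb\Big)^N .
\]
While $w$ is bounded away from $b$, this says $V^{(\ell)}-w=(1-kw)/M+O(M^{-2})$. The solution of $f'=1-kf$ with $f(0)=0$ reaches $b$ at time $\theta$. So the value of the first layer tends to $b$ as $M\to\infty$.

Fix $\varepsilon>0$, and prepend $\lceil\varepsilon M\rceil$ layers that have no links to the special sinks. Each adds $1/(M+1)$ to the value, so the new first layer has a value above $b$ for large $M$. Link the source to this layer and to the special sinks. Then $\beta=b$, and $\pi_\eta$ waits at the source, with mean delay $b$.

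Another policy moves along the conveyor and, once past the prepended layers, leaves it whenever a special sink wakes up. Its mean delay tends to
\[
\varepsilon+\int_0^\theta(1-t)^k\,dt=\varepsilon+b\big(1-(1-\theta)^{k+1}\big).
\]
Let $\varepsilon\to0$. Finally, $(1-\theta)^{k+1}\sim b$ because $k\theta^2\to0$.
\end{IEEEproof}

Together with Theorem~\ref{main}, this shows that the worst ratio over networks with $\beta\le b$ is $1+b+o(b)$ as $b\to0$.

\subsection{The Poisson Simplification}
It is tempting to replace (\ref{ode}) by the simpler recursion for Poisson wake-ups \cite{KLSS,ORW}. With zero link costs, this is $\sum_{j\in\mathcal N_i}(\tilde V_i-\tilde V_j)^+=1$, with $\tilde V=0$ at the sinks. The \emph{Poisson rule} forwards to the first relay with $\tilde V_j<\tilde V_i$ that wakes up. It does not satisfy (\ref{poly}), and it can fall into step with the sleep cycle.

\begin{theorem}\label{poisson}
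With periodic wake-ups and zero link costs, the ratio of the mean delay of the Poisson rule to the optimal delay is unbounded over networks.
\end{theorem}
\begin{IEEEproof}
Fix an integer $K$. Let the source be layer $0$ of a conveyor with $K(M+1)$ further layers, the last of which consists of sinks. Add two sinks $z_0$ and $z_1$. Link layer $\ell$ to $z_0$ if the fractional part of $\ell/(M+1)$ is below $1/2$, and to $z_1$ otherwise. Waiting at the source for $z_0$ gives a mean delay of $1/2$.

If the next layer has the value $w<1$, the current layer has the value $(1+Mw)/(M+1)\in(w,1)$. The Poisson rule therefore accepts every relay. With probability $1/4$, the phase of $z_0$ lies in $(1/2,1)$ and that of $z_1$ lies in $(0,1/2)$. On this event, with probability tending to $1$ as $M\to\infty$, the packet sights neither of them and crosses the whole conveyor. Its mean delay is at least $K/4-o(1)$.
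\end{IEEEproof}

\subsection{Computational Hardness}
\begin{theorem}\label{hard}
The following hold, even for acyclic networks.
\begin{enumerate}
\item Computing the optimal value of (\ref{problem}) is NP-hard when all link costs are zero.
\item Fix a rational $\varepsilon>0$, and allow a link to cost up to $1+\varepsilon$ times as much as a path with the same endpoints. Then the optimal value is NP-hard to approximate within the factor $n^{1/7}$.
\item Let all link costs be zero, but let one link be present only with a given probability, independently of the phases. The policy is not told whether it is present, and an absent link yields no sightings. Then the optimal value is NP-hard to approximate within the factor $n^{1/7}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{appB}.
\end{IEEEproof}

\emph{Discussion of Theorem~\ref{hard}:} Part 3 is the uncertainty studied in \cite{NK} in a very mild form: one node does not know which of two consecutive values its number of relays takes. In parts 2 and 3, a relay that is not worth using when it is sighted can become useful later, and its known phase is then valuable. Under the hypotheses of Theorem~\ref{main}, property (\ref{mono}) and the decrease of the level limit this effect.\hfill$\blacksquare$

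\section{Conclusion}
We studied end-to-end forwarding among periodic nodes without assuming that the hops are independent. With known links and metric costs, the policy obtained from one-hop problems is within $10/3$ of the optimum on every network, and its worst relative loss is asymptotic to $\beta$ as $\beta\to0$. The thresholds for periodic wake-ups matter here, since their Poisson approximation can be arbitrarily bad.

We have not determined the worst ratio over all networks; it lies between $1.10$ and $10/3$. Our upper bound also does not cover unequal periods or positive transmission times.

\appendices
\section{Proof of Lemma~\ref{basic}}\label{appA}
Consider first one node with given relay values $v_j$. If the minimum is attained $k$ times, then $\phi(\tau)=\min_jv_j+(1-\tau)/(k+1)$ solves (\ref{ode}) near $\tau=1$. It extends to $[0,1]$ because the equation is Lipschitz in $\phi$ away from $\tau=1$.

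We need a \emph{comparison property}. Suppose $v_j\le\bar v_j$ for all $j$, where a missing relay has the value $+\infty$. Then $\phi-\bar\phi$ has a nonnegative derivative wherever it is positive, and it is nonpositive at $1$. Hence $\phi\le\bar\phi$. In particular the solution is unique, and adding a constant to all the $v_j$ adds that constant to $\phi$.

\emph{Proof of \ref{basic}.2:} Let $g=\sum_{j\in B}(\phi-v_j)$ with $K\ge1$. By (\ref{ode}), $-g'/K+g/(1-\tau)\le1$, that is,
\[
-\big(g(\tau)(1-\tau)^K\big)'\le K(1-\tau)^K .
\]
Integrating from $\tau$ to $1$ gives (\ref{poly}). Apply (\ref{poly}) to the positive terms in (\ref{ode}) to get $\phi'<0$.

\emph{Proof of \ref{basic}.1:} Since $\phi$ decreases, adding a relay with $v_j\ge\phi(0)$ leaves it unchanged. If adding a relay does change $\phi$, then the new $\phi(0)$ exceeds $v_j$, by uniqueness. We can therefore proceed as in Dijkstra's algorithm. Settle the sinks at $0$. At each step, solve (\ref{ode}) at every unsettled node using only its settled relays, and settle a node with the smallest $\phi(0)$. The settled values are nondecreasing, so relays settled later do not affect a node that is already settled.

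\emph{Proof of \ref{basic}.3:} By comparison, and by induction along the settling order, changing $\eta$ by $h$ changes each $\phi_i$ by at most $n|h|\max c_{ij}$. Node $i$ accepts $j$ up to a cutoff time. This cutoff is continuous in $\eta$, because $\phi_i$ is strictly decreasing. Almost surely, no waiting time along any of the finitely many paths equals a cutoff. Hence $\E[C_{\pi_\eta}]$ is continuous in $\eta$.

Let $d_i$ be the cost of a cheapest path from $i$ to a sink. Since $\min_jv_{ij}<V_i\le\min_jv_{ij}+1/2$, we have $\eta d_i\le V_i\le\eta d_i+n/2$. An accepted link thus satisfies $\eta(c_{ij}+d_j-d_i)<n/2$. For large $\eta$ only cheapest paths are used, and $\E[C_{\pi_\eta}]=d_o\le\gamma$. If $\pi_0$ meets the budget, take $\eta=0$. Otherwise the intermediate value theorem gives an $\eta$ with $\E[C_{\pi_\eta}]=\gamma$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{hard}}\label{appB}
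\subsection{Part 1}
We reduce from Exact Cover by 3-Sets, which is NP-complete \cite{GJ}. An instance is a family of 3-element subsets of $\{1,\ldots,q\}$ whose union is the whole set. The question is whether some subfamily partitions it.

The network has stages $e=1,\ldots,q$. Stage $e$ has a \emph{lane} for every set $S\ni e$. A lane is a conveyor of $k=\delta(M+1)$ layers, all of whose nodes are also linked to a sink $z_S$. The source is linked to the first layers of stage $1$, and the last layers of each stage are linked to all first layers of the next stage. The last layers of stage $q$ are linked to a final layer of $M$ nodes, which is linked to three further sinks. We will have $q\delta\le1/8$.

For any policy, consider the run in which no $z_S$ wakes up. Let $s_S$ be the time spent in the lanes of $S$, and let $A=\sum_Ss_S$. After a time $t$ in the lanes, the probability that no $z_S$ has been sighted in the actual run is at least $(1-t)^+$. The mean wait in the final layer is at least $1/4$. Therefore $\E[D_\pi]\ge\E[\Phi(s)]$, where
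\[
\Phi(s)=\int_0^A(1-t)^+dt+\frac14\prod_S(1-s_S)^+ .
\]
On $\{A\le3/4\}$ the partial derivatives of $\Phi$ lie in $[0,1]$. On $\{A\ge3/4\}$ we have $\Phi\ge15/32$.

For a choice of one lane per stage, let $d_S\le3$ be the number of stages in which $S$ is chosen. Then $\sum_Sd_S=q$ and $\Phi(\delta d)\le3/8$. The time spent in a lane is at least a sum of $k-1$ independent minima of $M$ uniform variables. Its expected shortfall below $\delta$ is thus $O(M^{-1/2})$. Hence every policy satisfies
\[
\E[D_\pi]\ge\min_d\Phi(\delta d)-O(qM^{-1/2}).
\]

Conversely, fix the lanes. Always move to the first node of the next layer that wakes up, unless a sink wakes up earlier. Given the lane times, the mean delay after leaving the source is at most $\Phi(s)+2A^3$. For $A\le1$ this follows from $\prod(1-x_S)\le1-\sum x_S+(\sum x_S)^2/2$, and for $A>1$ from the bound $A+1/4$. Since $\E[A^3]\le6(q\delta)^3$, the mean delay is at most $\Phi(\delta d)+O(q^3\delta^3+qM^{-1/2})$.

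Expanding the product, we find that the optimal delay is
\[
\frac14+\frac{3q\delta}4-\frac{3q^2\delta^2}8-\frac{\delta^2}8\max_d\sum_Sd_S^2+O\big(q^3\delta^3+qM^{-1/2}\big),
\]
with an absolute implied constant. The maximum equals $3q$ if an exact cover exists, and it is at most $3q-2$ otherwise. Take $1/\delta$ to be a large integer constant times $q^3$, and $M+1$ to be a large integer constant times $q^2/\delta^4$. The error is then below $\delta^2/16$, so the optimal delay decides the instance. The network has polynomial size.

\subsection{Parts 2 and 3}
We reduce from 3-SAT \cite{GJ}. Let the formula have $\nu$ variables and $q$ clauses. Put $B=2\nu+2q+3$ and $R=B^{20}$. The network consists of the following layers, in this order:
\begin{itemize}
\item the source;
\item for each variable, a layer of two nodes, one per literal;
\item a single node $g$;
\item for each clause, $R$ \emph{gadgets}, each made of two layers of $R^2$ nodes joined by a perfect matching;
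\item a \emph{tail} of $\sqrt R$ one-node layers, the last of which is a sink.
\end{itemize}
All other pairs of consecutive layers are joined completely. In addition, each literal has \emph{shortcut} links to all nodes in the gadgets of the clauses that contain it.

Suppose the phases of a gadget are known, and the packet arrives at a time independent of them. Its crossing time is then the minimum of $R^2$ independent sums of two uniform variables. The mean is at most
\[
\int_0^1(1-t^2/2)^{R^2}dt+2^{-R^2}\le2/R .
\]
If the gadget has not been watched through a shortcut, the matching link alone takes a mean time of at least $1/2$. Each hop of the tail takes a mean time of $1/2$ at best.

If the formula is satisfiable, the packet can visit the true literals and stay for a full period at each. It reaches $g$ by time $2\nu+1$ and then knows the phases of all gadgets. It can cross all of them in a mean time of at most $2q$. If the formula is unsatisfiable, a packet that reaches $g$ has left the gadgets of some clause unwatched. Crossing them takes a mean time of at least $R/2$.

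\emph{Part 2:} Give each ordinary link the cost $1$, and give a shortcut that advances $d$ layers the cost $(1+\varepsilon)d$. Let $\gamma$ be the cost of a route without shortcuts. A policy that meets the budget almost surely uses no shortcut. The optimal delay is at most $B+\sqrt R/2\le B\sqrt R$ if the formula is satisfiable, and at least $R/2$ otherwise.

\emph{Part 3:} Give $g$ a link to a second sink, present with probability $1-R^{-1/2}$. If the formula is satisfiable, proceed as above, but first wait at $g$ for up to one period for this sink. The mean delay is at most
\[
2\nu+2+R^{-1/2}\big(2q+\sqrt R/2\big)\le B .
\]
Suppose the formula is unsatisfiable. A packet that takes a shortcut must cross the tail. A packet that reaches $g$ must, with probability $R^{-1/2}$, cross the unwatched gadgets. In both cases the conditional mean of the remaining delay is at least $\sqrt R/2$.

In each part the two cases differ by a factor of at least $\sqrt R/(2B)=B^9/2$. The network has $n=O(B^{61})$ nodes, so this factor exceeds $n^{1/7}$ for all large formulas.\hfill$\blacksquare$

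\end{document}
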